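\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\K}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\bK}{\mathbf K}
\newcommand{\bnot}{\mathbf{not}\,}
\newcommand{\KA}{\mathsf{KA}(\K)}
\newcommand{\OB}[1]{\mathsf{OB}_{\cO,#1}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\lfp}{\mathit{lfp}}
\newcommand{\hd}{\mathit{hd}}
\newcommand{\bd}{\mathit{bd}}

\title{A Short Proof of the Stable Fixpoint Characterization\\
for Nondisjunctive Hybrid MKNF Knowledge Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

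\begin{document}
\maketitle

\begin{abstract}
Approximation fixpoint theory describes nonmonotonic semantics through the stable fixpoints of operators on pairs. For ground, nondisjunctive hybrid MKNF knowledge bases, Liu and You gave two such operators. For each of them, the partitions induced by three-valued MKNF models are exactly the consistent stable fixpoints that pass a satisfiability test. We give a short proof of this result that relies only on the Knaster--Tarski theorem. Once default negation is fixed, three-valued satisfaction splits into two two-valued conditions, each with a greatest solution. This settles both directions of the characterization without induction on derivations, and the same argument serves both operators. We also make explicit a hypothesis that the original proof uses and that cannot be dropped: the partition must be the one that the model induces.
\end{abstract}

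\noindent\textbf{Keywords:} Approximation Fixpoint Theory, Hybrid MKNF Knowledge Bases, Three-Valued Semantics, Alternating Fixpoints

\section{Introduction}

In approximation fixpoint theory (AFT), one gives a semantics to a nonmonotonic theory by choosing an operator on pairs, called an approximator, and taking its stable fixpoints \citep{DMT04}. If the theory already has a model-theoretic semantics, one must then prove that the fixpoints match the models.

Hybrid MKNF knowledge bases are such a case. \citet{MR10} introduced them to combine rules with description logics inside the logic of minimal knowledge and negation as failure \citep{Lif91}. \citet{KAH11} supplied a three-valued semantics and, for nondisjunctive rules, an alternating fixpoint construction. \citet{LY21} turned this construction into an approximator $\Phi_\K$ for a ground knowledge base $\K$. Their main result (Theorem~5 of their paper) matches the three-valued MKNF models with the consistent stable fixpoints of $\Phi_\K$ that pass a satisfiability test. Their Theorem~6 does the same for a richer approximator $\Psi_\K$.

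The difficulty lies in the maximality condition on MKNF models, which quantifies over pairs of arbitrary sets of first-order interpretations. Liu and You exclude a larger pair by following two fixpoint iterations to the first atom that the pair omits. For the converse, they build different larger pairs according to how stability fails. Related characterizations go through intermediate notions, namely stable partitions \citep{LY17,SRG26} and head-cuts \citep{KY22}.

In this paper, we observe that only one pair needs to be examined. The condition on a competing pair is a conjunction of one condition on each component, and each has a greatest solution. A model is therefore a pair that equals these two greatest solutions. In terms of the operator $\Gamma$ of Knorr et al., this gives the equations $T=\Gamma(P)$ and $P=\Gamma(T)$, where $T$ and $P$ are the true and the possibly true atoms. The two approximators depart from $\Gamma$ only by blocking certain rule heads, and the satisfiability test ensures that no blocked head would have been derived.

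One point about the statement needs care. Liu and You state their theorems for an arbitrary partition, but their proofs of the ``only if'' direction take it to be the partition induced by the model. Without this hypothesis that direction is false (Example~\ref{ex:induced}), so we state it. The ``if'' direction is proved as printed, and Corollary~\ref{cor:all} gives the exact criterion for arbitrary partitions.

Sections~\ref{sec:prelim} and~\ref{sec:mknf} collect the definitions. Section~\ref{sec:phi} proves the main theorem, and Section~\ref{sec:psi} extends it to $\Psi_\K$. Section~\ref{sec:related} compares the proof with earlier work and credits its ingredients.

\section{Preliminaries}
\label{sec:prelim}

We use one external result, the Knaster--Tarski theorem \citep{Tar55}: a monotone operator $F$ on a complete lattice $L$ has a least fixpoint $\lfp(F)$, and this is also the least $x$ with $F(x)\le x$.

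A pair $(x,y)\in L^2$ is \emph{consistent} if $x\le y$ and \emph{exact} if $x=y$. We write $(x,y)\le_p(x',y')$ if $x\le x'$ and $y'\le y$. In the sense of \citet{LY21}, an \emph{approximator} is a $\le_p$-monotone operator $A$ on $L^2$ such that $A(x,x)$ is exact whenever it is consistent. With subscripts denoting components, $A(\cdot,y)_1$ and $A(x,\cdot)_2$ are then monotone operators on $L$. The pair $(x,y)$ is a \emph{stable fixpoint} of $A$ if
\[
x=\lfp(A(\cdot,y)_1)\qquad\text{and}\qquad y=\lfp(A(x,\cdot)_2).
\]
For consistent pairs, Liu and You also consider taking these least fixpoints in the intervals $[\bot,y]$ and $[x,\top]$. Our theorems hold under that convention too, as we check at the end of Section~\ref{sec:psi}.

\section{Hybrid MKNF Knowledge Bases}
\label{sec:mknf}

\subsection{Minimal knowledge and negation as failure}

As in \citet{LY21}, we make the standard name assumption. All that matters here is that it fixes one set of first-order interpretations, to which entailment and satisfiability refer.

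An \emph{MKNF interpretation pair} $(M,N)$ consists of sets of interpretations with $\emptyset\ne N\subseteq M$. Given two such pairs and an interpretation $I$, the structure $(I,\langle M',N'\rangle,\langle M,N\rangle)$ assigns to formulas the values $\mathbf f<\mathbf u<\mathbf t$. We need the following clauses, where $\psi$ is a first-order sentence.
\begin{itemize}
\item $\bK\psi$ is $\mathbf t$ if $\psi$ holds throughout $M'$, is $\mathbf f$ if $\psi$ fails somewhere in $N'$, and is $\mathbf u$ otherwise.
\item $\bnot\psi$ is $\mathbf t$ if $\psi$ fails somewhere in $N$, is $\mathbf f$ if $\psi$ holds throughout $M$, and is $\mathbf u$ otherwise.
\item A conjunction takes the least value of its conjuncts. An implication is $\mathbf t$ if the value of its consequent is at least that of its antecedent, and is $\mathbf f$ otherwise.
\end{itemize}

\begin{definition}[\citealp{KAH11}]
\label{def:model}
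Fix a formula $\varphi$ and an MKNF interpretation pair $(M,N)$. Call an MKNF interpretation pair $(M',N')$ \emph{admissible} for $(M,N)$ if $\varphi$ is $\mathbf t$ in $(I,\langle M',N'\rangle,\langle M,N\rangle)$ for all $I\in M'$. Then $(M,N)$ is a \emph{three-valued MKNF model} of $\varphi$ if
\begin{itemize}
\item[(a)] $(M,N)$ is admissible, and
\item[(b)] no other admissible pair $(M',N')$ has $M\subseteq M'$, $N\subseteq N'$ and, in case $M=N$, also $M'=N'$.
\end{itemize}
\end{definition}

\subsection{Knowledge bases and partitions}

A \emph{hybrid MKNF knowledge base} $\K=(\cO,\cP)$ has a description logic knowledge base $\cO$, with first-order translation $\pi(\cO)$, and a finite set $\cP$ of nondisjunctive rules
\[
r:\quad \bK h\leftarrow \bK a_1,\dots,\bK a_m,\bnot b_1,\dots,\bnot b_n,
\]
where $h$, $a_i$ and $b_j$ are first-order atoms. Like Liu and You, we take $\cP$ to be already ground. We write $\hd(r)=\bK h$, $\bd^+(r)=\{\bK a_1,\dots,\bK a_m\}$ and $\bK(\bd^-(r))=\{\bK b_1,\dots,\bK b_n\}$, and call $r$ \emph{positive} if $n=0$. Each rule is read as an implication from the conjunction of its body to its head, and $\pi(\K)$ is the conjunction of $\bK\pi(\cO)$ and all the rules. From now on $\K$ is fixed, and Definition~\ref{def:model} is applied to $\varphi=\pi(\K)$.

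Let $\KA$ be the set of all $\bK a$ such that $\bK a$ or $\bnot a$ occurs in $\cP$. A \emph{partition} is any pair $(T,P)$ of subsets of $\KA$. For $X\subseteq\KA$, put $\OB{X}=\{\pi(\cO)\}\cup\{a\mid\bK a\in X\}$. We pass between sets $X$ of atoms and sets $W$ of interpretations by
\[
\Mod(X)=\{I\mid I\models\OB{X}\},\qquad
\Th(W)=\{\bK a\in\KA\mid I\models a\text{ for all }I\in W\}.
\]
Both maps reverse inclusions. Their composite
\[
\cl(X)=\Th(\Mod(X))=\{\bK a\in\KA\mid\OB{X}\models a\}
\]
is monotone and satisfies $X\subseteq\cl(X)$. An MKNF interpretation pair $(M,N)$ \emph{induces} the partition $(\Th(M),\Th(N))$, which lists the $\bK$-atoms that it makes true and those that it does not make false.

\section{Approximators for Hybrid MKNF Knowledge Bases}
\label{sec:phi}

In this section, we first describe the three-valued MKNF models by a single operator $\Gamma$, and then compare this description with stability. The lattice is $(2^{\KA},\subseteq)$.

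\begin{definition}[\citealp{LY21}]
For $S,X,T,P\subseteq\KA$, let
\begin{align*}
R_S(X)&=\{\hd(r)\mid r\in\cP,\ \bd^+(r)\subseteq X,\ \bK(\bd^-(r))\cap S=\emptyset\},\\
B(T)&=\{\bK a\in\KA\mid\OB{T}\models\neg a\},\\
\Phi_\K(T,P)&=\bigl(\,\cl(T)\cup R_P(T),\ \ \cl(P)\cup(R_T(P)\setminus B(T))\,\bigr).
\end{align*}
\end{definition}

Thus $R_S$ applies the rules with default negation evaluated against $S$, and $B(T)$ is a set of blocked heads. The set $R_S(X)$ grows with $X$ and shrinks as $S$ grows, and $B$ is monotone. Hence $\Phi_\K$ is $\le_p$-monotone. It is an approximator because $\Phi_\K(X,X)_2\subseteq\Phi_\K(X,X)_1$.

Let $\Gamma(S)=\lfp(\Phi_\K(\cdot,S)_1)$. This is the least set closed under $\cl$ and $R_S$. In particular,
\begin{equation}
\label{eq:closed}
\Th(\Mod(\Gamma(S)))=\Gamma(S).
\end{equation}
Also, $\Gamma$ is antitone: if $S\subseteq S'$, then $\Gamma(S)$ is closed under $R_{S'}$, so $\Gamma(S')\subseteq\Gamma(S)$.

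Call a possibly empty set $W$ of interpretations an \emph{$S$-solution} if all its members satisfy $\pi(\cO)$ and $R_S(\Th(W))\subseteq\Th(W)$.

\begin{lemma}
\label{lem:greatest}
For every $S\subseteq\KA$, the set $\Mod(\Gamma(S))$ is the greatest $S$-solution.
\end{lemma}

\begin{proof}
It is an $S$-solution by (\ref{eq:closed}). Let $W$ be any $S$-solution and let $X=\Th(W)$. Then $W\subseteq\Mod(X)$, and applying $\Th$ gives $\cl(X)\subseteq X$. Since also $R_S(X)\subseteq X$, we have $\Gamma(S)\subseteq X$. Hence $W\subseteq\Mod(X)\subseteq\Mod(\Gamma(S))$.
\end{proof}

The next lemma is the only step that involves truth values.

\begin{lemma}
\label{lem:split}
Let $(M,N)$ and $(M',N')$ be MKNF interpretation pairs, and let $(M,N)$ induce $(T,P)$. Then $(M',N')$ is admissible for $(M,N)$ iff $M'$ is a $P$-solution and $N'$ is a $T$-solution.
\end{lemma}

\begin{proof}
Evaluate in $(I,\langle M',N'\rangle,\langle M,N\rangle)$, for any $I$. The formula $\bK\pi(\cO)$ is $\mathbf t$ iff $\pi(\cO)$ holds throughout $M'$, in which case it also holds throughout $N'\subseteq M'$. For $\bK a\in\KA$, the evaluation clauses read
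\[
\begin{array}{l|ll}
 & \text{is }\mathbf t\text{ iff} & \text{is at least }\mathbf u\text{ iff}\\ \hline
\bK a & \bK a\in\Th(M')\quad & \bK a\in\Th(N')\\
\bnot a & \bK a\notin P & \bK a\notin T.
\end{array}
\]
A rule is $\mathbf t$ iff its head reaches each of the thresholds $\mathbf t$ and $\mathbf u$ that all its body literals reach. Taken over all rules, the condition for $\mathbf t$ is $R_P(\Th(M'))\subseteq\Th(M')$, and the condition for $\mathbf u$ is $R_T(\Th(N'))\subseteq\Th(N')$.
\end{proof}

\begin{proposition}
\label{prop:gamma}
Let $(T,P)$ be a partition. A pair $(M,N)$ is a three-valued MKNF model of $\K$ that induces $(T,P)$ iff $(M,N)=(\Mod(T),\Mod(P))$ and
\[
T\subseteq P,\qquad T=\Gamma(P),\qquad P=\Gamma(T),\qquad \OB{P}\text{ is satisfiable}.
\]
\end{proposition}

\begin{proof}
Put $M^*=\Mod(\Gamma(P))$ and $N^*=\Mod(\Gamma(T))$. For any MKNF interpretation pair that induces $(T,P)$, Lemmas~\ref{lem:greatest} and~\ref{lem:split} give the following.
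\begin{itemize}
\item[$(*)$] Every admissible pair $(M',N')$ has $M'\subseteq M^*$ and $N'\subseteq N^*$, and $(M^*,N^*)$ is itself admissible provided $\emptyset\ne N^*\subseteq M^*$.
\end{itemize}

($\Leftarrow$) The hypotheses give $\emptyset\ne N\subseteq M$ and $(M,N)=(M^*,N^*)$. This pair induces $(T,P)$ by (\ref{eq:closed}), so $(*)$ yields conditions (a) and (b) of Definition~\ref{def:model}.

($\Rightarrow$) By (a) and $(*)$, we have $M\subseteq M^*$ and $\emptyset\ne N\subseteq N^*$. From $N\subseteq M$ we get $T\subseteq P$, hence $\Gamma(P)\subseteq\Gamma(T)$ and $N^*\subseteq M^*$. So $(M^*,N^*)$ is admissible. Moreover, if $M=N$, then $T=P$ and $M^*=N^*$. Condition (b) now forces $(M,N)=(M^*,N^*)$. Applying $\Th$ and (\ref{eq:closed}) gives $T=\Gamma(P)$ and $P=\Gamma(T)$. Therefore $M=\Mod(T)$ and $N=\Mod(P)$, and $\OB{P}$ is satisfiable since $N\ne\emptyset$.
\end{proof}

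It remains to account for the blocked heads. Blocking a head that is never derived changes nothing.

\begin{lemma}
\label{lem:block}
Let $T,D\subseteq\KA$ with $D\cap\Gamma(T)=\emptyset$. Then $\Gamma(T)$ is the least fixpoint of the operator $H(X)=\cl(X)\cup(R_T(X)\setminus D)$.
\end{lemma}

\begin{proof}
For $X\subseteq\Gamma(T)$ we have $R_T(X)\subseteq\Gamma(T)$, so $H(X)=\Phi_\K(X,T)_1$. Hence $\Gamma(T)$ is a fixpoint of the monotone operator $H$, and no proper subset of it is.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[\citealp{LY21}, Theorem 5]
\label{thm:phi}
Let $\K$ be a ground, nondisjunctive hybrid MKNF knowledge base, $(T,P)$ a partition, and $(M,N)=(\Mod(T),\Mod(P))$. The following are equivalent.
\begin{itemize}
\item[(i)] $(M,N)$ is a three-valued MKNF model of $\K$ and induces $(T,P)$.
\item[(ii)] $(T,P)$ is a consistent stable fixpoint of $\Phi_\K$, and $\OB{\lfp(\Phi_\K(\cdot,T)_1)}$ is satisfiable.
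\end{itemize}
\end{theorem}

By Proposition~\ref{prop:gamma}, every three-valued MKNF model of $\K$ arises as in (i). So the theorem puts all such models in bijection with the partitions in (ii).

\begin{proof}
Consider the conditions
\begin{equation}
\label{eq:common}
T\subseteq P,\qquad T=\Gamma(P),\qquad \OB{\Gamma(T)}\text{ is satisfiable}.
\end{equation}
By Proposition~\ref{prop:gamma}, (i) says that (\ref{eq:common}) holds and $P=\Gamma(T)$. By definition, (ii) says that (\ref{eq:common}) holds and $P=\lfp(\Phi_\K(T,\cdot)_2)$. By Lemma~\ref{lem:block}, it suffices to derive $B(T)\cap\Gamma(T)=\emptyset$ from (\ref{eq:common}).

Since $\Gamma$ is antitone, $T=\Gamma(P)\subseteq\Gamma(T)$. Choose $I\models\OB{\Gamma(T)}$. Then $I\models\OB{T}$, and $I\models a$ for every $\bK a\in\Gamma(T)$. So no such $\bK a$ lies in $B(T)$.
\end{proof}

The words ``and induces $(T,P)$'' do not appear in the original statement, but they are needed.

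\begin{example}
\label{ex:induced}
Let $\pi(\cO)=a$ and $\cP=\{\bK a\leftarrow\bK a\}$. Then $\Gamma(S)=\{\bK a\}$ for every $S$. By Proposition~\ref{prop:gamma}, $(M,M)$ is a three-valued MKNF model for $M=\Mod(\{\bK a\})$. Since $\Mod(\emptyset)=M$, the partition $(\emptyset,\emptyset)$ defines the same pair. It is not a stable fixpoint, because $\Gamma(\emptyset)\ne\emptyset$.
\end{example}

The partition in this example omits an entailed atom. That is the only possible obstacle.

\begin{corollary}
\label{cor:all}
For any partition $(T,P)$, the pair $(\Mod(T),\Mod(P))$ is a three-valued MKNF model of $\K$ iff the partition $(\cl(T),\cl(P))$ satisfies condition (ii) of Theorem~\ref{thm:phi}.
\end{corollary}

\begin{proof}
Apply the theorem to $(\cl(T),\cl(P))$, using $\Mod(\cl(X))=\Mod(X)$ and $\Th(\Mod(X))=\cl(X)$.
\end{proof}

\section{The Richer Approximator}
\label{sec:psi}

The second approximator of Liu and You also blocks an atom if it would complete the body of a positive rule whose head is refuted.

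\begin{definition}[\citealp{LY21}]
Let $B'(T)$ consist of $B(T)$ and all $\bK a$ for which some positive rule $r\in\cP$ has
\[
\bK a\in\bd^+(r),\qquad \bd^+(r)\setminus\{\bK a\}\subseteq T,\qquad \hd(r)\in B(T).
\]
The operator $\Psi_\K$ is defined like $\Phi_\K$, with $B'$ in place of $B$.
\end{definition}

Since $B'$ is monotone, $\Psi_\K$ is an approximator for the same reasons as $\Phi_\K$.

\begin{theorem}[\citealp{LY21}, Theorem 6]
\label{thm:psi}
Theorem~\ref{thm:phi}, and hence Corollary~\ref{cor:all}, holds with $\Psi_\K$ in place of $\Phi_\K$.
\end{theorem}

\begin{proof}
The two operators have the same first component. So, as in the proof of Theorem~\ref{thm:phi}, it suffices to derive $B'(T)\cap\Gamma(T)=\emptyset$ from (\ref{eq:common}). We already have $T\subseteq\Gamma(T)$ and $B(T)\cap\Gamma(T)=\emptyset$. Suppose a positive rule $r$ puts some $\bK a\in\Gamma(T)$ into $B'(T)$. Then $\bd^+(r)\subseteq T\cup\{\bK a\}\subseteq\Gamma(T)$, so $\hd(r)\in R_T(\Gamma(T))\subseteq\Gamma(T)$. This contradicts $\hd(r)\in B(T)$.
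\end{proof}

Finally, we check the interval convention of Section~\ref{sec:prelim}. Let $A$ be $\Phi_\K$ or $\Psi_\K$, and let $T\subseteq P$. The interval $[\emptyset,P]$ contains every subset of $T$, so $T$ is the least fixpoint of $A(\cdot,P)_1$ in it iff $T=\Gamma(P)$. Thus (\ref{eq:common}) is unchanged. Under (\ref{eq:common}), we showed that $\lfp(A(T,\cdot)_2)=\Gamma(T)\supseteq T$, so this is also the least fixpoint in $[T,\KA]$. If moreover $P=\Gamma(T)$, the two operators map their intervals into themselves: $A(X,P)_1\subseteq A(P,T)_1=P$ for $X\subseteq P$, and $A(T,X)_2\supseteq X$ for all $X$. Hence condition (ii) selects the same partitions under both conventions.

\section{Summary, Related Work and Remarks}
\label{sec:related}

The characterization rests on two facts. A three-valued MKNF model is the greatest pair admissible for itself, and the satisfiability test makes blocking ineffective.

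The theorems and both approximators are due to \citet{LY21}, whose proof is the closest to ours. They verify the rules by cases on the value of the head, prove maximality by two arguments about iteration stages, and treat each component and the total case separately in the converse. They also cite earlier work for the correspondence between interpretation pairs and partitions, and repeat much of the argument for $\Psi_\K$. Here the single statement $(*)$ covers satisfaction, maximality and the converse. The fact that a model is determined by its partition, due to \citet{KAH11}, comes out as part of Proposition~\ref{prop:gamma}. The identity $P=\Gamma(T)$ does appear in Liu and You's proof, as its last step. Proving it first is what separates the model theory from the choice of approximator.

\citet{LY17} had earlier linked three-valued MKNF models to the alternating fixpoint construction by way of stable partitions. \citet{SRG26} adapt that route to rules with classical negation. It restates maximality as a minimality condition on partitions, and then needs one equivalence with models and another with fixpoints. \citet{KY22} characterize the models of disjunctive knowledge bases through families of head-cuts. They already work with induced partitions and require closure under entailment, as part of their notion of a saturated partition. Their setting is more general than ours. With disjunctive heads a greatest solution need not exist, so our argument does not extend to it.

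The ingredients of our proof have well-known ancestors. The operator $\Gamma$ and its antitonicity are from \citet{KAH11}, following \citet{VG89}. Lemma~\ref{lem:greatest} is a form of the least fixpoint description of positive knowledge bases by \citet{MR10}. Reading a three-valued rule as two two-valued rules is standard in logic programming; see \citet{Fit02} and the translation of \citet{JNSSY06}. Without an ontology, Proposition~\ref{prop:gamma} becomes the familiar description of partial stable models as alternating fixpoints \citep{YY95}. Our contribution is to apply these ideas directly to the sets of interpretations in Definition~\ref{def:model}, and to reduce both approximators to $\Gamma$ by Lemma~\ref{lem:block}.

\end{document}
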